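\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\SD}{\ensuremath{\Sigma\mathrm{D}}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\pos}{\mathrm{pos}}

\begin{document}
\title{Collective schedules: tight hardness of approximation for total deviation with three or more voters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the collective schedules problem, each of $v$ voters proposes an order for a common set of tasks with given lengths. The \SD{} rule selects a schedule whose completion times have minimum total absolute deviation from the proposed ones. Computing this rule is known to be strongly NP-hard, even for three voters. We determine how well it can be approximated. Returning the best proposed schedule is $(2-2/v)$-approximate, and we show that the ratio $2-2/v-\varepsilon$ is NP-hard to achieve for every fixed $v\ge 3$ and $\varepsilon>0$, even with lengths written in unary. For $v\ge 3$, the same reduction gives tight bounds when the sum over the voters is replaced by a maximum or an $L_q$ norm. We then consider instances in which the ratio between the largest and the smallest length is bounded by a constant. We give a polynomial time approximation scheme for these instances, with any number of voters. Solving them exactly remains strongly NP-hard for three voters, for any bound larger than $1$ on the ratio.
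\end{abstract}

\section{Introduction}

A group of people often has to agree on the order of some common tasks. A town council must sequence construction works carried out by a single crew, and the members of a team must sequence operations which need the same equipment. In the collective schedules model of Pascual, Rzadca and Skowron~\cite{PRS}, each person, or voter, submits a schedule, and a rule merges these proposals into one.

When a task should be done neither earlier nor later than requested, a natural choice is the \SD{} rule. For each voter and each task, it measures the gap between the requested and the actual completion time, and it minimizes the sum of these gaps. Durand and Pascual~\cite{DP} proved that this problem is strongly NP-hard. They also proposed a heuristic based on median completion times, which works well in their experiments but has an unbounded worst case ratio.

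A constant ratio is easy to obtain. Since deviation is a distance, the best of the $v$ submitted schedules is within a factor $2-2/v$ of the optimum. This algorithm does not look for any compromise between the voters, so one would expect a better guarantee to be possible. Our main result is that no polynomial time algorithm has a smaller constant ratio, unless $\mathrm{P}=\mathrm{NP}$.

\medskip
\noindent{\bf Related work.}
The reduction of~\cite{DP} uses a number of voters which grows with the instance. The closest work to ours is by Durand~\cite{Durand}, who proved NP-hardness for three voters, using unit tasks together with tasks of polynomial length. Both results concern exact optimization. To our knowledge, no constant factor hardness of approximation was known, even for an unbounded number of voters. The problem is easy for two voters~\cite{DP}. It is also easy for tasks of equal length, since \SD{} is then Spearman's footrule and reduces to an assignment problem~\cite{DKNS}.

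For several other distances between rankings, one can do better than the best input. The Kemeny rule is NP-hard for three voters~\cite{Madarasi,Peters}, but it has a polynomial time approximation scheme (PTAS)~\cite{KS}. The Ulam median can be approximated within a constant smaller than $2$~\cite{CDK}, and it is NP-hard to approximate within $51/50-\varepsilon$~\cite{Azgor}. Ratios below $2$ are also known for weighted versions of the Hamming, Kendall tau and Ulam distances~\cite{CDN}.

In scheduling theory, weighted deviation from arbitrary due dates is very hard to approximate~\cite{MHS}. Such results do not carry over to our problem, in which the due dates of each voter must themselves form a schedule. A reduction has to exhibit $v$ schedules close to the one which is hard to find. A classical result in this spirit is that deciding the existence of a Hamiltonian cycle remains hard when a Hamiltonian path is given~\cite{PS}.

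We reuse two techniques. Encoding \textsc{3-Partition} with separator tasks, on which all the voters agree, comes from~\cite{PRS,Durand}. Sorting tasks by dates drawn independently from a time-indexed linear program is a method of Schulz and Skutella~\cite{SS}.

\medskip
\noindent{\bf Our contribution and map of the paper.}
\begin{itemize}
\item Section~\ref{sec:prelim} defines the \SD{} rule and its $L_q$ variants, and recalls the guarantee of the best voter.
\item Section~\ref{sec:hard} shows that, for every fixed $v\ge3$, it is NP-hard to improve the ratio $2-2/v$ by any constant (Theorem~\ref{thm:main}). The threshold is thus $4/3$ for three voters, and $2$ when the number of voters is part of the input. For the $L_q$ variant and $v\ge3$, it is $2(1-1/v)^{1/q}$ (Theorem~\ref{thm:norm}).
\item Section~\ref{sec:ratio} deals with lengths which are within a constant factor of each other. The problem remains strongly NP-hard for three voters and almost equal lengths (Theorem~\ref{thm:equal}), but it has a PTAS for any number of voters (Theorem~\ref{thm:ptas}).
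\end{itemize}

\section{Preliminaries}
\label{sec:prelim}

\noindent{\bf Definition of the problem and notations.}
An instance has a set $\J$ of $n$ tasks, where task $j$ has a positive integer length $p_j$. We write $p(X)=\sum_{j\in X}p_j$ and $\rho=\max_j p_j/\min_j p_j$. A \emph{schedule} $S$ is an ordering of $\J$, executed from time $0$ without idle time or preemption. The completion time of $j$ in $S$ is $C_j(S)$, and its position is $\pos_j(S)\in\{1,\dots,n\}$. A \emph{cut} of $S$ is either the date $0$ or the completion time of a task. The instance also contains a \emph{profile} $P=(\V_1,\dots,\V_v)$, where $\V_k$ is the schedule submitted by voter $k$.

\medskip
\noindent{\bf Aggregation rules.}
The deviations between two schedules, and between a schedule and a profile, are
\[
D(S,S')=\sum_{j\in\J}|C_j(S)-C_j(S')|,\qquad D(S,P)=\sum_{k=1}^v D(S,\V_k).
\]
The first one is an $\ell_1$ distance. The \SD{} rule minimizes $D(S,P)$. Following~\cite{PRS}, we also consider the objectives
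\[
D_q(S,P)=\Big(\sum_{k=1}^v D(S,\V_k)^q\Big)^{1/q}\quad(1\le q<\infty),\qquad D_\infty(S,P)=\max_k D(S,\V_k).
\]
An algorithm is \emph{$\alpha$-approximate} if it always returns a schedule of value at most $\alpha$ times the minimum. We set $\alpha_q(v)=2(1-1/v)^{1/q}$, with $1/\infty=0$. Thus $\alpha_1(v)=2-2/v$ and $\alpha_\infty(v)=2$.

\medskip
\noindent{\bf The best voter.}
The following bound is folklore, and it holds in any metric space.

\begin{prop}\label{prop:best}
For $v\ge2$ and $q\in[1,\infty]$, returning a schedule $\V_k$ which minimizes $D_q(\V_k,P)$ is $\alpha_q(v)$-approximate for $D_q$.
\end{prop}

\begin{proof}
Let $S^*$ be optimal and let $d_k=D(S^*,\V_k)$. We have $D(\V_k,\V_l)\le d_k+d_l$, which settles the case $q=\infty$. For finite $q$, convexity gives
\[
\frac1v\sum_k D_q(\V_k,P)^q\le\frac1v\sum_k\sum_{l\ne k}2^{q-1}(d_k^q+d_l^q)=2^q\,\frac{v-1}{v}\,D_q(S^*,P)^q.\qedhere
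\]
\end{proof}

\begin{example}\label{ex:star}
Take $2v$ unit tasks and $S=(1,2,\dots,2v)$. Voter $k$ submits $S$ with tasks $2k-1$ and $2k$ exchanged. Each voter is at distance $2$ from $S$ and at distance $4$ from every other voter. Hence $D(S,P)=2v$ and $D(\V_k,P)=4(v-1)$, and the ratio is $2-2/v$.
\end{example}

\noindent{\bf 3-Partition.}
An instance $I$ of this problem consists of positive integers $a_1,\dots,a_{3m},B$ with $\sum_i a_i=mB$ and $B/4<a_i<B/2$. It is a yes-instance if the $a_i$ can be split into $m$ groups of sum $B$. Such groups are necessarily triples. The problem is NP-complete when the numbers are written in unary~\cite{GJ}, which we assume throughout. After doubling, we may suppose that $B$ and all the $a_i$ are even.

\section{Hardness of approximation}
\label{sec:hard}

This section proves that Proposition~\ref{prop:best} is the best possible for $v\ge3$.

\begin{theorem}\label{thm:main}
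Fix an integer $v\ge3$ and constants $\varepsilon,\delta>0$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial time algorithm is $(2-2/v-\varepsilon)$-approximate for \SD{}, even on instances with exactly $v$ voters in which every length is at most $n^\delta$.
\end{theorem}

In Example~\ref{ex:star}, each voter differs from a good schedule by one defect, and the defects are easy to repair. We will build a profile with the same pattern of distances, in which removing all the defects amounts to solving \textsc{3-Partition}. We first construct $v$ schedules, each of which misses one required cut by one unit of time. We then add unit tasks, so that these small errors account for almost all the deviation.

\subsection{Schedules which miss one cut.}

\begin{lemma}\label{lem:skeleton}
Fix $v\ge3$. From an instance $I$ of \textsc{3-Partition}, one can compute in polynomial time a set $\J_0$ of tasks with polynomially bounded integer lengths, a set $F$ of integer dates, $v$ further integer dates $x_1,\dots,x_v$, and schedules $U_1,\dots,U_v$ of $\J_0$, such that:
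\begin{itemize}
\item[(i)] some schedule of $\J_0$ has a cut at every date of $F\cup\{x_1,\dots,x_v\}$ if and only if $I$ is a yes-instance;
\item[(ii)] each $U_k$ has a cut at every date of $F$, at $x_l$ for every $l\neq k$, and at $x_k+1$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $N=2v+m$. Define $g_1,\dots,g_N$ and $w_0,\dots,w_{N-1}$ by
\[
g_i=\begin{cases}B&\text{if }v<i\le v+m,\\0&\text{otherwise,}\end{cases}
\qquad
w_i=\begin{cases}1+(i-v)B&\text{if }v<i<v+m,\\1&\text{otherwise.}\end{cases}
\]
All the $w_i$ are odd. For $1\le i\le N-1$ we have
\begin{equation}\label{eq:w}
w_{i-1}+g_i=\begin{cases}w_i+mB&\text{if }i=v+m,\\ w_i&\text{otherwise.}\end{cases}
\end{equation}
Let $M=2(mB+\sum_i w_i)$. The set $\J_0$ consists of:
\begin{itemize}
\item a set $A$ of $3m$ tasks, with even lengths $a_1,\dots,a_{3m}$;
\item for $0\le i\le N-1$, a task $o_i$ of odd length $(N+i)M+w_i$;
\item for $1\le i\le N$, a task $e_i$ of even length $(N+i)M$.
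\end{itemize}
We call the tasks $o_i$ and $e_i$ \emph{long}. Consider $N$ bins, where bin $i$ has capacity
\[
c_i=p_{o_{i-1}}+p_{e_i}+g_i=(2N+2i-1)M+w_{i-1}+g_i .
\]
The capacities are odd and sum to $p(\J_0)$. A \emph{packing} assigns each task to a bin. It is \emph{exact} if every bin $i$ has load $c_i$.

\medskip
\noindent\emph{Fact 1: An exact packing exists if and only if $I$ is a yes-instance.}

Given a solution of $I$, put $o_{i-1}$ and $e_i$ in bin $i$ for every $i$, and add one triple to each of the bins $v+1,\dots,v+m$. This packing is exact.

Conversely, consider an exact packing. Define the \emph{level} of task $j$ as $\lfloor p_j/M\rfloor$. Tasks $o_i$ and $e_i$ have level $N+i$, and the tasks of $A$ have level $0$. The remainders modulo $M$ of all the lengths sum to $M/2$, and $w_{i-1}+g_i<M$. Hence the levels in bin $i$ sum to $2N+2i-1$.

We show by induction on $i$ that the long tasks in bin $i$ are exactly $o_{i-1}$ and $e_i$. Suppose that this holds for the previous bins. The long tasks which remain are $o_{i-1}$, of level $N+i-1$, and tasks of level at least $N+i$. No level exceeds $2N$, so bin $i$ contains at least two long tasks. Their levels can sum to $2N+2i-1$ only if there are exactly two of them, namely $o_{i-1}$ and a task of level $N+i$. If this second task were $o_i$, the load of the bin would be even. It is therefore $e_i$.

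It follows that the tasks of $A$ in bin $i$ have total length $g_i$. They form $m$ groups of sum $B$.

\medskip
\noindent\emph{Fact 2: Let $1\le k\le v$ and $k'=N+1-k$. Whatever the answer to $I$, one can construct a packing in which bin $k$ has load $c_k+1$, bin $k'$ has load $c_{k'}-1$, and every other bin $i$ has load $c_i$.}

Note that $k<v+m<k'$. We use the following packing.
\begin{center}
\begin{tabular}{c|c|c}
bin $i$ & tasks & load\\\hline
$i<k$ & $o_{i-1},\ e_i$ & $c_i$\\
$i=k$ & $o_{k-1},\ o_k$ & $c_k+w_k$\\
$k<i<k'$ & $e_{i-1},\ o_i$, and all of $A$ if $i=v+m$ & $c_i$\\
$i=k'$ & $e_{k'-1},\ e_{k'}$ & $c_{k'}-w_{k'-1}$\\
$i>k'$ & $o_{i-1},\ e_i$ & $c_i$
\end{tabular}
\end{center}
Each task appears exactly once. The load in the middle row follows from~\eqref{eq:w}, and in the other rows we have $g_i=0$. Finally $w_k=w_{k'-1}=1$, since $k\le v$ and $k'-1\ge v+m$.

\medskip
We now turn packings into schedules. List the bins in the order
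\[
1,\ N,\ 2,\ N-1,\ \dots,\ v,\ N+1-v,\quad v+1,\ v+2,\ \dots,\ v+m,
\]
and let $t_r$ be the total capacity of the first $r$ bins of this list. Set $x_k=t_{2k-1}$ for $1\le k\le v$, and let $F$ contain the other dates among $t_1,\dots,t_N$. A schedule with a cut at every $t_r$ exists if and only if an exact packing exists, so Fact~1 gives~(i). Let $U_k$ execute the packing of Fact~2 bin by bin, in the order of the list. Bin $k'$ comes right after bin $k$, so the only bin boundary which moves is $x_k$, and it becomes $x_k+1$. This gives~(ii).
\end{proof}

\subsection{From missed cuts to deviations.}

We may assume that $\varepsilon$ is rational. Let $Z=|\J_0|\cdot p(\J_0)+1$ and $W=\lceil 3Z/\varepsilon\rceil$. We build an instance $I'$ whose tasks are:
\begin{itemize}
\item for each $f\in F$, a \emph{separator} made of $2W$ unit tasks;
\item for each voter $k$, a \emph{marker} $G_k$ made of $W$ unit tasks;
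\item the tasks of $\J_0$, with their lengths multiplied by $Q=n^2$, where $n=|\J_0|+(2|F|+v)W$ is the number of tasks of $I'$.
\end{itemize}
The schedule $\V_k$ is obtained by inserting the unit tasks into the order $U_k$. The separator of $f$ is inserted at the cut $f$ of $U_k$, the marker $G_l$ at the cut $x_l$ for $l\ne k$, and the marker $G_k$ at the cut $x_k+1$. Here cuts refer to the original lengths, and they exist by Lemma~\ref{lem:skeleton}(ii). Both $n$ and the lengths are polynomial in the size of $I$.

\begin{lemma}\label{lem:gap}
If $I$ is a yes-instance, some schedule $S$ of $I'$ satisfies $D(S,\V_k)\le Q(W+Z)$ for every $k$. If $I$ is a no-instance, then for every schedule $S$ of $I'$ there is a voter $k$ such that
\begin{equation}\label{eq:no}
\sum_{l\ne k}D(S,\V_l)\ge (v-1)\,Q\,(2W-1).
\end{equation}
\end{lemma}

\begin{proof}
For a schedule $S$ of $I'$, let $S^0$ be its restriction to $\J_0$, with the original lengths. For each task $j$, let $y_j(S)$ be the total original length of the tasks of $\J_0$ which complete no later than $j$ in $S$. Then $y_j(S)$ is a cut of $S^0$, and $0\le C_j(S)-Q\,y_j(S)\le n$. Define $\Delta(S,S')=\sum_j|y_j(S)-y_j(S')|$. Summing over the $n$ tasks, we get
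\begin{equation}\label{eq:delta}
|D(S,S')-Q\,\Delta(S,S')|\le n^2=Q .
\end{equation}

Suppose that $I$ is a yes-instance. Take the schedule of Lemma~\ref{lem:skeleton}(i), insert each separator at its date, and insert each marker $G_l$ at $x_l$. Call the result $S$. In $\Delta(S,\V_k)$, the marker $G_k$ contributes $W$, the other unit tasks contribute $0$, and the tasks of $\J_0$ contribute at most $Z-1$ in total. The first claim follows from~\eqref{eq:delta}.

Suppose now that $I$ is a no-instance, and let $S$ be any schedule. By Lemma~\ref{lem:skeleton}(i), one of the following cases occurs.
\begin{enumerate}
\item Some $f\in F$ is not a cut of $S^0$. Every task $j$ of its separator has $|y_j(S)-f|\ge1$. Hence $\Delta(S,\V_l)\ge 2W$ for all $l$, and we choose $k$ arbitrarily.
\item Some $x_k$ is not a cut of $S^0$. Consider the sum $\sum_{l\ne k}\Delta(S,\V_l)$. All the voters in this sum place $G_k$ at $x_k$, so each of the $W$ tasks of $G_k$ contributes at least $v-1$. Since $v\ge3$, a task $j$ of another marker $G_i$ contributes
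\[
|y_j(S)-x_i-1|+(v-2)\,|y_j(S)-x_i|\ge1 .
\]
There are $(v-1)W$ such tasks.
\end{enumerate}
In both cases $\sum_{l\ne k}\Delta(S,\V_l)\ge2(v-1)W$, and~\eqref{eq:no} follows from~\eqref{eq:delta}.
\end{proof}

The last lemma allows us to make the lengths small compared to the number of tasks.

\begin{lemma}\label{lem:pad}
Add $u$ new unit tasks to an instance. For a schedule $S$ of the old tasks, let $S^+$ be $S$ followed by the new tasks in a fixed order. Then $D(S^+,\V_k^+)=D(S,\V_k)$. Moreover, if $T$ is a schedule of all the tasks whose restriction to the old ones is $S$, then $D(T,\V_k^+)\ge D(S,\V_k)$.
\end{lemma}

\begin{proof}
The equality is immediate. Let $\Pi$ be the set of pairs $(z,j)$ such that $z$ is new, $j$ is old, and $z$ precedes $j$ in $T$. We have $\sum_{j\text{ old}}|C_j(T)-C_j(S)|=|\Pi|$, so the old tasks contribute at least $D(S,\V_k)-|\Pi|$ to $D(T,\V_k^+)$. The new tasks contribute at least
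\[
\sum_{z\text{ new}}\big(C_z(\V_k^+)-C_z(T)\big)=\sum_{(z,j)\in\Pi}p_j\ge|\Pi| .\qedhere
\]
\end{proof}

\subsection{The approximation threshold.}

Theorem~\ref{thm:main} is the case $q=1$ of the following statement.

\begin{theorem}\label{thm:norm}
Fix an integer $v\ge3$, $q\in[1,\infty]$ and $\varepsilon,\delta>0$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial time algorithm is $(\alpha_q(v)-\varepsilon)$-approximate for $D_q$, even on instances with exactly $v$ voters in which every length is at most $n^\delta$.
\end{theorem}

\begin{proof}
Build $I'$ from $I$, and let $p_{\max}$ be its largest length. Append $p_{\max}^{\lceil1/\delta\rceil}$ unit tasks as in Lemma~\ref{lem:pad}. The resulting instance has polynomial size and satisfies the bound on the lengths. By Lemma~\ref{lem:pad}, both conclusions of Lemma~\ref{lem:gap} still hold for it, with the same $Q$, $W$ and $Z$.

Let $S$ be the output of an $(\alpha_q(v)-\varepsilon)$-approximate algorithm on this instance. If $I$ is a no-instance, then $S$ satisfies~\eqref{eq:no} for some $k$. Suppose that $I$ is a yes-instance, so that the optimum is at most $v^{1/q}Q(W+Z)$. If $S$ satisfied~\eqref{eq:no} for some $k$, the power mean inequality would give $D_q(S,P)\ge(v-1)^{1/q}Q(2W-1)$. The ratio of the algorithm would then be at least
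\[
\Big(1-\frac1v\Big)^{1/q}\Big(2-\frac{2Z+1}{W+Z}\Big)>\alpha_q(v)-\frac{3Z}{W}\ge\alpha_q(v)-\varepsilon,
\]
which is impossible. Testing~\eqref{eq:no} on $S$ for every $k$ thus decides $I$.
\end{proof}

\section{Tasks of comparable lengths: complexity and algorithm}
\label{sec:ratio}

In the previous reduction, the ratio $\rho$ grows with the instance. We now show that bounding $\rho$ leaves the exact problem hard, but makes it approximable to any precision.

\subsection{Almost equal lengths.}

\begin{theorem}\label{thm:equal}
For every fixed $\delta>0$, computing an optimal schedule for \SD{} is strongly NP-hard on instances with three voters and $\rho\le1+\delta$.
\end{theorem}

As in Durand's reduction~\cite{Durand}, blocks of separator tasks delimit the triples. Since no short tasks are available here, we use an assignment argument to fix the shape of the optimal schedules.

Let $I$ be an instance of \textsc{3-Partition}, and set $r_i=3a_i-B$. Then $|r_i|\le B$ and $\sum_i r_i=0$, and the question is whether the $r_i$ can be split into triples of sum zero. Let $E=3mB$, $H=2mE+1$ and $n=15m+mH$. Let $K$ be the smallest integer such that $K>12nE$ and $(K+B)/(K-B)\le1+\delta$. The tasks are:
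\begin{itemize}
\item a list $A$ of $3m$ tasks, with lengths $K+r_1,\dots,K+r_{3m}$;
\item four lists $X,Y_1,Y_2,Y_3$, each made of $3m$ tasks of length $K$;
\item $m$ separators $T_1,\dots,T_m$, each a list of $H$ tasks of length $K$.
\end{itemize}
For a list $Y$ of $3m$ tasks, let $\langle Y\rangle$ be obtained by inserting $T_i$ after the $3i$-th task of $Y$, for every $i$. The profile is given by the first three rows below.
\begin{center}
\begin{tabular}{c|ccccc}
$\V_1$ & $A$ & $\langle Y_1\rangle$ & $X$ & $Y_2$ & $Y_3$\\
$\V_2$ & $Y_1$ & $\langle Y_2\rangle$ & $A$ & $X$ & $Y_3$\\
$\V_3$ & $Y_1$ & $\langle Y_3\rangle$ & $X$ & $Y_2$ & $A$\\\hline
regular schedule & $Y_1$ & $\langle A'\rangle$ & $X$ & $Y_2$ & $Y_3$
\end{tabular}
\end{center}
A schedule is \emph{regular} if it has the form of the last row, where $A'$ is any reordering of $A$. All the numbers are polynomially bounded, and $\rho\le1+\delta$.

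\begin{lemma}\label{lem:regular}
Every optimal schedule of this instance is regular.
\end{lemma}

\begin{proof}
Let $\varphi_j(t)=\sum_{k=1}^3|t-\pos_j(\V_k)|$ and $\varphi(S)=\sum_j\varphi_j(\pos_j(S))$. In every schedule, $|C_j(S)-K\pos_j(S)|\le E$. Therefore $|D(S,P)-K\varphi(S)|\le6nE<K/2$, and an optimal schedule minimizes the integer $\varphi(S)$. It remains to show that the minimizers of $\varphi$ are regular.

Call \emph{free} the positions occupied by $A$ in the regular schedules. Every other task has the same position in all regular schedules, which we call its \emph{home}. Let $\beta$ be the home of the last task of $X$. Set $\pi(t)=\min(t,\beta)-\frac12$ if $t$ is free, and $\pi(t)=\min(t,\beta)$ otherwise. The sum $\sum_j\pi(\pos_j(S))$ does not depend on $S$, so we can replace each $\varphi_j$ by $\varphi_j+\pi$.

\medskip
\noindent\emph{Fact 1: For $j\notin A$, the only minimizer of $\varphi_j+\pi$ is the home $h$ of $j$.}

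At least two voters place $j$ at $h$, so $\varphi_j(t)-\varphi_j(h)\ge|t-h|$. There are three cases for a position $t\neq h$.
\begin{itemize}
\item If $t>h$, then $\pi(t)-\pi(h)\ge-\frac12$.
\item If $t<h$ and $h>\beta$, then $\pi(t)-\pi(h)\ge-\max(\beta-t,0)-\frac12\ge-(h-t)+\frac12$.
\item If $t<h\le\beta$, then $j$ belongs to $Y_1$, to $X$ or to a separator, and no voter places it before $h$. Hence $\varphi_j(t)-\varphi_j(h)=3(h-t)$, while $\pi(t)-\pi(h)\ge-(h-t)-\frac12$.
\end{itemize}
In each case, $\varphi_j+\pi$ is strictly larger at $t$ than at $h$.

\medskip
\noindent\emph{Fact 2: For $j\in A$, the minimizers of $\varphi_j+\pi$ are the free positions.}

Let $u_k=\pos_j(\V_k)$ and $\kappa=u_2+u_3-u_1$. We have $u_1<u_2\le\beta<u_3$, and all the free positions lie in $[u_1,u_2]$. For every $t$ we have $\varphi_j(t)\ge\kappa-t$, with equality on $[u_1,u_2]$. Thus $\varphi_j+\pi$ equals $\kappa-\frac12$ at the free positions, and it is at least $\kappa$ at the other positions $t\le\beta$. For $t>\beta$, it is at least $u_3-u_1+\beta\ge\kappa$.

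\medskip
By Facts~1 and~2, the regular schedules, and only these, minimize all the functions $\varphi_j+\pi$ simultaneously.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equal}]
Let $S$ be regular, and let $\sigma_i$ be the sum of the values $r_j$ over the first $3i$ tasks of $A'$. In each $\V_k$, the tasks of $A$ are consecutive and have total length $3mK$, so every other task completes at $K$ times its position. Hence the contribution of $X,Y_1,Y_2,Y_3$ to $D(S,P)$ does not depend on $A'$, and the separator $T_i$ contributes $3H|\sigma_i|$.

A task $j\in A$ satisfies $C_j(\V_1)\le C_j(S)\le C_j(\V_2)\le C_j(\V_3)$, so it contributes $C_j(\V_2)+C_j(\V_3)-C_j(\V_1)-C_j(S)$. The sum $\sum_{j\in A}C_j(S)$ is within $3mE$ of $K$ times the sum of the free positions. We can therefore compute in polynomial time an integer $\Gamma$ such that every regular schedule satisfies
\[
\Big|D(S,P)-\Gamma-3H\sum_{i=1}^m|\sigma_i|\Big|\le3mE .
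\]
If $I$ is a yes-instance, some regular schedule has $\sigma_i=0$ for all $i$, and the optimum is at most $\Gamma+3mE$. Otherwise, every regular schedule has some $|\sigma_i|\ge1$. By Lemma~\ref{lem:regular}, the optimum is then at least $\Gamma+3H-3mE>\Gamma+3mE$.
\end{proof}

\subsection{An approximation scheme.}

\begin{theorem}\label{thm:ptas}
For any number of voters and any rational $\varepsilon\in(0,1]$, a $(1+\varepsilon)$-approximate schedule for \SD{} can be computed deterministically in time $n^{O(\rho^2/\varepsilon^2)}$ times a polynomial in the size of the input.
\end{theorem}

We rescale time so that the lengths are rationals in $[1,\rho]$. The \emph{cost} of completing task $j$ at time $z$ is $f_j(z)=\frac1v\sum_k|z-C_j(\V_k)|$. The total cost of a schedule $S$ is thus $D(S,P)/v$. By the triangle inequality, for all $z$ and $z'$,
\begin{equation}\label{eq:lip}
|f_j(z)-f_j(z')|\le|z-z'|\le f_j(z)+f_j(z').
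\end{equation}

The algorithm has two steps. We first order a set of tasks with an additive error proportional to its size. We then use dynamic programming, so that this error is paid only where the optimal schedule differs substantially from that of a well chosen voter.

\begin{lemma}\label{lem:block}
Let $X$ be a set of $s\ge1$ tasks to be executed consecutively from a rational date $a$, and let $\mu$ be the minimum cost of an order of $X$. For any rational $\eta\in(0,1]$, one can compute in polynomial time an order of cost at most $(1+\eta)\mu+3\rho^2s/\eta$.
\end{lemma}

\begin{proof}
Let $\lambda=p(X)/s\le\rho$, and let $b_t=a+t\lambda$ for $0\le t\le s$. Consider the linear program with variables $x_{jt}\ge0$, for $j\in X$ and $1\le t\le s$:
\[
\min\sum_{j,t}x_{jt}f_j(b_t)\quad\text{subject to}\quad\sum_t x_{jt}=1\ \ \forall j,\qquad\sum_j p_jx_{jt}=\lambda\ \ \forall t .
\]
Let $\Lambda$ be its value. An optimal order gives a feasible solution, where $x_{jt}$ is the fraction of $j$ executed during $[b_{t-1},b_t]$. If this fraction is positive, then $b_t$ is within $\rho$ of the completion time of $j$. By~\eqref{eq:lip}, we get $\Lambda\le\mu+\rho s$.

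Now let $x$ be an optimal solution. Draw independent variables $\tau_j$ with $\Pr(\tau_j=t)=x_{jt}$. Sort the tasks by nondecreasing $\tau_j$, breaking ties by index, and let $C_j$ be the resulting completion times. For $0\le t\le s$, define
\[
\theta_{it}=\Pr(\tau_i\le t),\qquad\gamma_t=\sum_{i\in X}\theta_{it}(1-\theta_{it}).
\]
The constraints give $\sum_i p_i\theta_{it}=t\lambda$. If $\tau_i'$ is an independent copy of $\tau_i$, then $\mathbb{E}|\tau_i-\tau_i'|=2\sum_t\theta_{it}(1-\theta_{it})$. Using~\eqref{eq:lip}, we obtain
\begin{equation}\label{eq:gamma}
2\lambda\sum_t\gamma_t=\sum_i\mathbb{E}|b_{\tau_i}-b_{\tau_i'}|\le2\Lambda .
\end{equation}

Condition on $\tau_j=t$. Then $C_j=a+p_j+\sum_{i\ne j}p_i\xi_i$, where the $\xi_i$ are independent Bernoulli variables, with parameter $\theta_{it}$ if $i<j$ and $\theta_{i,t-1}$ if $i>j$. The conditional mean of $C_j$ lies in $[b_t-\lambda,\,b_t+p_j]$, and its conditional variance is at most $\rho^2(\gamma_{t-1}+\gamma_t)$. Hence
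\[
\mathbb{E}\big[(C_j-b_t)^2\mid\tau_j=t\big]\le\rho^2(1+\gamma_{t-1}+\gamma_t).
\]
Since $p_j\ge1$, we have $\sum_jx_{jt}\le\lambda$. Multiplying the last bound by $x_{jt}$, summing over $j$ and $t$, and using~\eqref{eq:gamma} gives
\[
\mathbb{E}\sum_j(C_j-b_{\tau_j})^2\le\rho^2(s+2\Lambda).
\]
By~\eqref{eq:lip} and the inequality $|z|\le\frac{\eta}{2\rho^2}z^2+\frac{\rho^2}{2\eta}$, the cost of the order is at most
\[
\Phi=\sum_j\Big(f_j(b_{\tau_j})+\frac{\eta}{2\rho^2}(C_j-b_{\tau_j})^2+\frac{\rho^2}{2\eta}\Big).
\]
The bounds above show that
\[
\mathbb{E}\,\Phi\le(1+\eta)\Lambda+\frac{\eta s}{2}+\frac{\rho^2s}{2\eta}\le(1+\eta)\mu+\frac{3\rho^2s}{\eta}.
\]
After expanding the squares, $\Phi$ is a sum of $O(s^3)$ terms, each depending on at most three of the variables $\tau_i$. Its conditional expectations can thus be computed in polynomial time. We fix the variables one at a time, without increasing the conditional expectation, and obtain the required order.
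\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ptas}]
Let $\eta=\varepsilon/2$ and $h=\lceil24\rho^2/\varepsilon^2\rceil$. A \emph{prefix} of a schedule is the set of its first $t$ tasks, for some $0\le t\le n$. Let $\mathcal F$ be the family of the subsets of $\J$ whose symmetric difference with some prefix of some $\V_k$ has at most $h$ elements. It contains $\emptyset$ and $\J$, and $|\mathcal F|\le v(n+1)^{h+1}$.

We build an acyclic graph on $\mathcal F$, with an arc from $Y$ to $Y'$ whenever $Y\subsetneq Y'$. For each arc, we apply Lemma~\ref{lem:block} to $Y'\setminus Y$ and the date $p(Y)$. The weight of the arc is the cost of the order obtained. Concatenating the orders along a path from $\emptyset$ to $\J$ gives a schedule whose cost is the weight of the path. The algorithm returns the schedule of a shortest path, within the stated time.

Let $S^*$ be optimal, with cost $\mu^*=D(S^*,P)/v$. Some schedule $R$ of the profile satisfies $D(S^*,R)\le\mu^*$. Number the tasks in the order of $S^*$, and define
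\[
z_t=C_t(S^*),\qquad X_t=\{1,\dots,t\},\qquad R_t=\{j:C_j(R)\le z_t\},
\]
with $z_0=0$. Each $R_t$ is a prefix of $R$. Call the index $t$ \emph{good} if $|X_t\triangle R_t|\le h$, and \emph{bad} otherwise. The indices $0$ and $n$ are good, and $X_t\in\mathcal F$ for every good $t$.

We first bound the number of bad indices. If $j\in X_t\triangle R_t$ and $j\ne t$, then either $z_j<z_t<C_j(R)$ or $C_j(R)\le z_t<z_j$. The dates $z_t$ are at least $1$ apart, so for a given $j$ this happens for at most $|z_j-C_j(R)|$ indices $t$. There are thus at most $D(S^*,R)\le\mu^*$ such pairs $(j,t)$. Each bad index $t$ appears in at least $h$ of them, so at most $\mu^*/h$ indices are bad.

Consider the path which visits the sets $X_t$ for all the good indices $t$. It divides $S^*$ into consecutive blocks. For a block with a single task, the weight of the arc equals the cost of this task in $S^*$. A block with $s\ge2$ tasks contains $s-1\ge s/2$ bad indices, so these blocks have at most $2\mu^*/h$ tasks altogether. By Lemma~\ref{lem:block}, the weight of the path is at most
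\[
(1+\eta)\mu^*+\frac{3\rho^2}{\eta}\cdot\frac{2\mu^*}{h}\le(1+\varepsilon)\mu^* .\qedhere
\]
\end{proof}

In the instances of Theorem~\ref{thm:equal}, the objective is a polynomially bounded integer. Unless $\mathrm{P}=\mathrm{NP}$, there is therefore no fully polynomial approximation scheme, even for three voters and $\rho\le1+\delta$.

\subsection{Summary.}

Table~\ref{tab:summary} gathers the results on the \SD{} rule.

\begin{table}[H]
\centering
\small
\begin{tabular}{|l|l|l|}
\hline
Instances & Exact computation & Approximation\\\hline
$v\le2$, or $\rho=1$ & polynomial~\cite{DP,DKNS} & ratio $1$\\
$\rho\le c$, for a fixed $c>1$ & strongly NP-hard for $v=3$ (Thm.~\ref{thm:equal}) & PTAS (Thm.~\ref{thm:ptas})\\
any fixed $v\ge3$ & strongly NP-hard (\cite{Durand}, Thm.~\ref{thm:main}) & threshold $2-2/v$\\
$v$ part of the input & strongly NP-hard~\cite{DP} & threshold $2$\\\hline
\end{tabular}
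\caption{Complexity of \SD{}. ``Threshold $\alpha$'' means that the ratio $\alpha$ is achieved in polynomial time (Proposition~\ref{prop:best}) and that every smaller constant ratio is NP-hard to achieve (Theorem~\ref{thm:main}).}
\label{tab:summary}
\end{table}

\section{Discussion and conclusion}

For three or more voters, and unless $\mathrm{P}=\mathrm{NP}$, choosing the best submitted schedule gives the best constant ratio achievable in polynomial time, for the \SD{} rule and for its $L_q$ and egalitarian variants. This hardness requires tasks of very different lengths, since \SD{} has a PTAS when $\rho$ is bounded.

The running time of our scheme makes it mainly of theoretical interest. It would be useful to know whether the exponent of $n$ can be made independent of $\rho$ and $\varepsilon$. Our results also do not settle the exact complexity when the lengths belong to a fixed set such as $\{1,2\}$. Finally, the markers rely on the fact that a short task counts as much as a long one. The argument therefore does not apply to the weighted footrule of Kumar and Vassilvitskii~\cite{KV}, in which each deviation is multiplied by the length of the task. That rule is NP-hard for four voters~\cite{Durand}, and we leave its approximability open.

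\begin{thebibliography}{99}

\bibitem{Azgor} S.\,R. Azgor, D. Chakraborty, L.\,V. Cuong, D. Das, T.\,L. Nguyen. Hardness of approximation of rank aggregation on Ulam metric. arXiv:2608.29180, 2026.

\bibitem{CDN} A. Carmel, D. Das, T.-L. Nguyen. A scalable and unified framework to weighted rank aggregation. arXiv:2605.09653, 2026.

\bibitem{CDK} D. Chakraborty, D. Das, R. Krauthgamer. Approximating the median under the Ulam metric. In \emph{SODA}, 2021. arXiv:2011.00868.

\bibitem{Durand} M. Durand. Two NP-hard extensions of the Spearman footrule even for a small constant number of voters. arXiv:2602.21332, 2026.

\bibitem{DP} M. Durand, F. Pascual. Collective schedules: axioms and algorithms. In \emph{SAGT}, 2022. Version on arXiv, March 2024.

\bibitem{DKNS} C. Dwork, R. Kumar, M. Naor, D. Sivakumar. Rank aggregation methods for the Web. In \emph{WWW}, 2001.

\bibitem{GJ} M.\,R. Garey, D.\,S. Johnson. \emph{Computers and Intractability: A Guide to the Theory of NP-Completeness}. Freeman, 1979.

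\bibitem{KS} C. Kenyon-Mathieu, W. Schudy. How to rank with few errors. In \emph{STOC}, 2007.

\bibitem{KV} R. Kumar, S. Vassilvitskii. Generalized distances between rankings. In \emph{WWW}, 2010.

\bibitem{Madarasi} P. Madarasi. The complexity of Kemeny aggregation with three rankings. arXiv:2607.28588, 2026.

\bibitem{MHS} M. M\"uller-Hannemann, A. Sonnikow. Non-approximability of just-in-time scheduling. \emph{Journal of Scheduling} 12, 2009.

\bibitem{PS} C.\,H. Papadimitriou, K. Steiglitz. On the complexity of local search for the traveling salesman problem. \emph{SIAM Journal on Computing} 6(1), 1977.

\bibitem{PRS} F. Pascual, K. Rzadca, P. Skowron. Collective schedules: scheduling meets computational social choice. In \emph{AAMAS}, 2018. arXiv:1803.07484.

\bibitem{Peters} D. Peters. Kemeny rank aggregation is NP-hard for three voters. arXiv:2607.25540, 2026.

\bibitem{SS} A.\,S. Schulz, M. Skutella. Scheduling unrelated machines by randomized rounding. \emph{SIAM Journal on Discrete Mathematics} 15(4), 2002.

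\end{thebibliography}
\end{document}
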